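\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\mE{{\mathbb E}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\cF{{\mathcal F}}
\def\cB{{\mathcal B}}
\def\cL{{\mathcal L}}
\def\cA{{\mathcal A}}
\def\pen{{\rm pen}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Blaschke--Santal\'o inequality between\\ the positive and negative Hopfield models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The positive and negative Hopfield models ask for the largest and the smallest value of $\|Gx\|_2$, with $G$ Gaussian. Their fully lifted random duals are exchanged by a change of signs. We ask whether this reflects a relation between the two models themselves, and find that it does. For any two sets $\cX,\cZ$ of unit vectors and any common number of rows,
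\[
\mE\max_{z\in\cZ}\|G'z\|_2-\mE\min_{x\in\cX}\|Gx\|_2\le \mE\max_{x\in\cX,z\in\cZ}x^T\Gamma z
\]
up to a lower order term, where $G,G',\Gamma$ are standard Gaussian matrices. The same holds at positive temperature. Taking one set to be a point gives the bounds of Chevet and Gordon, and taking it to be a Ruelle cascade gives lifted bounds of every level. On the hypercube, the two ground state energies differ at every load by at most twice the Sherrington--Kirkpatrick constant, $\approx1.5263$. The inequality extends from squares to general even potentials. Behind it is a functional Blaschke--Santal\'o inequality for nested Gaussian averages.

\vspace*{0.2in}\noindent{\bf Index Terms: Hopfield models; Gaussian comparison; Blaschke--Santal\'o inequality; Ruelle cascades}.

\section{Introduction}

Gaussian comparison inequalities are a tool shared by spin glass theory and high-dimensional geometry. They ask nothing of the configuration space, so one statement serves for Ising spins, sparse vectors and convex cones alike. The Hopfield model \cite{Hop} is a basic example. Let $G\in\mR^{m\times n}$ have i.i.d.\ standard normal entries, let $\cX$ be a compact subset of the unit sphere $\mS^n$ of $\mR^n$, and write $\|\cdot\|$ for the Euclidean norm. The ground state energies of the \emph{positive} and \emph{negative} square-root Hopfield models are
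\begin{equation}
M^+_m(\cX)=\mE\max_{x\in\cX}\|Gx\|,\qquad M^-_m(\cX)=\mE\min_{x\in\cX}\|Gx\|.
\end{equation}
The classical choice is the hypercube $\cX=\{\pm n^{-1/2}\}^n$ with $m/n\to\alpha$. If $\omega(\cX)$ is the Gaussian width and $g\in\mR^m$ is standard normal, the inequalities of Chevet \cite{Che} and Gordon \cite{Gor} read
\begin{equation}\label{eq:CG}
M^+_m(\cX)\le\mE\|g\|+\omega(\cX),\qquad M^-_m(\cX)\ge\mE\|g\|-\omega(\cX).
\end{equation}

Stojnic applied these bounds to the hypercube in \cite{Sto13a}, showed in \cite{Sto13b} that they are not tight there, and evaluated both models through fully lifted random duality theory in \cite{Sto23}. In \cite{Sto23} the random dual of the negative model turns out to be minus that of the positive model, with the sign of one scalar parameter reversed. There this serves as a computational shortcut. We ask whether the two optimization problems are themselves related, for arbitrary sets and without solving either of them.

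The answer involves a third model. For $\cZ\subseteq\mS^k$ and a standard Gaussian $\Gamma\in\mR^{n\times k}$, let $\cL(\cX,\cZ)=\mE\max_{x\in\cX,z\in\cZ}x^T\Gamma z$ be the ground state energy of the bipartite (asymmetric Little) model. We prove that
\begin{equation}\label{eq:main}
M^+_m(\cZ)-M^-_m(\cX)\le\cL(\cX,\cZ)+\mbox{lower order terms}.
\end{equation}
The quantity $\cL(\cX,\cZ)$ does not depend on $m$. When $\cX$ or $\cZ$ is a point, (\ref{eq:main}) is one of the two bounds in (\ref{eq:CG}), to leading order. Since $\cL(\cX,\cZ)\le\omega(\cX)+\omega(\cZ)$, it is at least as strong as their sum, and for hypercubes it is strictly stronger. For two spheres with $n\le m$ it is an equality, $(\sqrt m+\sqrt k)-(\sqrt m-\sqrt n)=\sqrt n+\sqrt k$.

Two more special cases are known. As $m\to\infty$ both Hopfield models become Sherrington--Kirkpatrick (SK) models, and (\ref{eq:main}) becomes the Slepian lower bound on a bipartite model by two SK models, used in \cite{Sto13a} and, for balanced multi-species models, in \cite{BS}. When both sets are orthonormal, (\ref{eq:main}) is the Gaussian case of Fathi's symmetrized Talagrand inequality \cite{Fat}, a form of the Blaschke--Santal\'o inequality. Separately, variational formulas have recently been given for the Ising Hopfield model with Gaussian \cite{CCM} and Bernoulli \cite{Ali} patterns, for orthogonally invariant Ising models and the Ising perceptron \cite{OAI}, and for non-convex multi-species Ising models \cite{CIM}. These works identify limits on product spaces, one model at a time. We have not found (\ref{eq:main}) in the literature, even for two hypercubes.

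Our proof removes the rows of the two Hopfield models in pairs while the bipartite interaction is switched on. The effect of one pair of rows is computed with Panchenko's ultrametricity and synchronization theorems \cite{PanBook,PanMS}. We use them at a maximum point of a penalized free energy, a device due to Mourrat \cite{Mou}. The sign of the effect comes from a new Blaschke--Santal\'o inequality for nested averages (Theorem \ref{thm:san}). Its proof follows the idea of Courtade, Fathi and Mikulincer \cite{CFM}, who couple two controlled Brownian motions by time reversal. With several levels a different coupling is needed, and we obtain it from Ameur's interpolation theorem for Hilbert couples \cite{Ame}.

\section{Connecting the positive and negative models}
\label{sec:conn}

Let $\nu$ be a probability measure on pairs $\sigma=(x,z)\in\mS^n\times\mS^k$. It need not be a product. For a random Hamiltonian $H$ set
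\begin{equation}
\cF[H]=\mE\log\int e^{H(\sigma)}\,d\nu(\sigma),\qquad \cB(\sigma)=x^T\Gamma z.
\end{equation}
All matrices below are independent and have i.i.d.\ standard normal entries.

\begin{theorem}\label{thm:hop}
There is a function $\epsilon(\beta)$, tending to $0$ as $\beta\to\infty$, such that for all $m,n,k,\nu$ and $\beta>0$, with $G\in\mR^{m\times n}$ and $G'\in\mR^{m\times k}$,
\begin{equation}
\cF\big[\beta(\|G'z\|-\|Gx\|)\big]\le\cF[\beta\cB]+\epsilon(\beta)\beta^2.
\end{equation}
\end{theorem}

In the usual scaling $\beta^2$ is proportional to $n$, so the error is $o(n)$. The second theorem replaces squares by general even functions. For $\kappa>0$, we call $(u,w)$ a \emph{$\kappa$-pair} if $u,w:\mR^d\to\mR$ are even, Lipschitz, and
\begin{equation}\label{eq:pair}
u(\xi')-w(\xi)\le\frac{\|\xi'-\xi\|^2}{2\kappa}\qquad\mbox{for all }\xi,\xi'\in\mR^d.
\end{equation}

\begin{theorem}\label{thm:even}
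Fix $d$, $\kappa$ and a bounded $\kappa$-pair $(u,w)$. Let $G_j\in\mR^{d\times n}$ and $G'_j\in\mR^{d\times k}$. As $m\to\infty$, uniformly in $n,k,\nu$,
\begin{equation}
\cF\Big[\sum_{j=1}^m\big(u(G'_jz)-w(G_jx)\big)\Big]\le\sup_{s\ge0}\Big\{\cF[s\cB]-\frac{\kappa s^2}2\Big\}+o(m).
\end{equation}
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}. Their ground state forms are as follows.

\begin{corollary}\label{cor:gs}
Let $\cX\subseteq\mS^n$ and $\cZ\subseteq\mS^k$ be nonempty and compact, and write $\cL=\cL(\cX,\cZ)$.
\begin{itemize}
\item[(a)] If $\log(|\cX||\cZ|)\le N$, or if $m,n,k\le N$, then $M^+_m(\cZ)-M^-_m(\cX)\le\cL+o(\sqrt N)$, with an error that depends only on $N$.
\item[(b)] If $n,k=O(m)$, $d=1$, and $f$ is a fixed even $1$-Lipschitz function, then
\[
\mE\max_{z\in\cZ}\sum_{j\le m}f(G'_jz)-\mE\min_{x\in\cX}\sum_{j\le m}f(G_jx)\le\sqrt m\,\cL+o(m).
\]
\item[(c)] Let $n,k=O(m)$ and fix $d$. Let $x\in\cX$ and $z\in\cZ$ be measurable functions of the matrices, such that the empirical laws of $(G_jx)_{j\le m}$ and $(G'_jz)_{j\le m}$ converge weakly in probability to symmetric laws $\varrho$ and $\varrho'$. Then their Wasserstein distance satisfies $W_2(\varrho,\varrho')\le\liminf\cL/\sqrt m$.
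\end{itemize}
\end{corollary}

\begin{proof}
(a) For finite sets take $\nu$ uniform, so that $\max H-N\le\log\int e^Hd\nu\le\max H$. Theorem \ref{thm:hop} with $\beta=K\sqrt N$ gives the error $(1/K+K\epsilon(K\sqrt N))\sqrt N$, and $K$ is arbitrary. If $m,n,k\le N$, replace the sets by $\eta$-nets inside them, of cardinality at most $(3/\eta)^N$. This does not increase $\cL$, and by the operator norm bound it changes the left side by at most $4\eta\sqrt N$.

For (b) and (c), let $(u,w)$ be a bounded $1$-pair. Apply Theorem \ref{thm:even} to $(u/\kappa,w/\kappa)$ with $\nu$ uniform on the nets, and multiply by $\kappa$. The supremum contributes at most $\cL^2/2$, and the errors are $O(\kappa m\log(3/\eta))+O(\eta m)+o(m)$. Letting $\kappa\to0$ and then $\eta\to0$ gives
\begin{equation}\label{eq:zero}
\mE\max_{z\in\cZ}\sum_{j\le m}u(G'_jz)-\mE\min_{x\in\cX}\sum_{j\le m}w(G_jx)\le\frac{\cL^2}2+o(m).
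\end{equation}
For bounded $f$, (b) follows by taking $u=tf$, $w=tf+t^2/2$ and optimizing over $t>0$ along subsequences where $\cL/\sqrt m$ converges. In general, clipping the argument of $f$ to $[-M,M]$ costs $O(m/M)$, because $\sum_j(|\xi_j|-M)_+\le\|\xi\|^2/M$.

In (c), (\ref{eq:zero}) gives $\int u\,d\varrho'-\int w\,d\varrho\le\liminf\cL^2/(2m)$. By Kantorovich duality for the truncated costs $\min(\|\xi-\xi'\|^2/2,M)$, the supremum of the left side over bounded Lipschitz $u,w$ obeying (\ref{eq:pair}) with $\kappa=1$ is $W_2^2/2$. Replacing $u,w$ by their even parts preserves both (\ref{eq:pair}) and the integrals.
\end{proof}

Evenness cannot be dropped. For $f(\xi)=\xi$ the left side of (b) equals $\sqrt m\,(\omega(\cX)+\omega(\cZ))$.

\section{Nested averages}
\label{sec:nested}

Fix $r\ge0$ and sequences
\begin{equation}
0=p_0\le\dots\le p_{r+1}=1,\qquad 0=q_0\le\dots\le q_{r+1}=1,\qquad 0<c_0<\dots<c_r.
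\end{equation}
These are the parameters of \cite{Sto23}, indexed in the opposite direction. For $f:\mR^d\to\mR$ and a standard normal $g\in\mR^d$, define $\psi(f;p,c)=U_0(0)$, where
\begin{equation}\label{eq:rec}
U_{r+1}=f,\qquad U_\ell(\xi)=\frac1{c_\ell}\log\mE\exp\Big(c_\ell\,U_{\ell+1}\big(\xi+\sqrt{p_{\ell+1}-p_\ell}\,g\big)\Big).
\end{equation}
Let $c^p(t)=c_\ell$ for $t\in[p_\ell,p_{\ell+1})$ and $D_p(t)=\int_t^1c^p$. Define $c^q$ and $D_q$ in the same way. With $c_{-1}=0$, put
\begin{equation}\label{eq:tau}
\tau=\sum_{\ell=0}^rc_\ell(p_{\ell+1}q_{\ell+1}-p_\ell q_\ell)=\sum_{\ell=0}^r(c_\ell-c_{\ell-1})(1-p_\ell q_\ell).
\end{equation}
Since $D_p(0)=\sum_\ell(c_\ell-c_{\ell-1})(1-p_\ell)$, we have $0<D_p\le\tau$ on $[0,1)$, and likewise for $D_q$.

\subsection{Quadratic potentials}

\begin{lemma}\label{lem:quad}
If $\kappa>\tau$, $b>0$ and $\mu=b+\kappa$, then
\begin{equation}\label{eq:quad}
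\int_0^1\frac{dt}{\mu-D_q(t)}\le\int_0^1\frac{dt}{b+D_p(t)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_\ell=b+D_p(p_\ell)$, $A'_\ell=\mu-D_q(q_\ell)$ and $\Pi_\ell=A_\ell A'_\ell>0$. Write $\Delta h_\ell=h_{\ell+1}-h_\ell$. Integrating piece by piece, the left side of (\ref{eq:quad}) minus the right side is $\sum_\ell c_\ell^{-1}\Delta\log\Pi_\ell$. Also,
\begin{equation}\label{eq:lin}
\sum_{\ell=0}^r\frac{\Delta\Pi_\ell}{c_\ell}=\sum_{\ell=0}^r\big(A_\ell\Delta q_\ell-A'_{\ell+1}\Delta p_\ell\big)=b-\mu+\sum_{\ell=0}^rc_\ell\big(q_{\ell+1}\Delta p_\ell+p_\ell\Delta q_\ell\big)=\tau-\kappa<0.
\end{equation}
Put $\pi_\ell=c_0/c_{\ell-1}-c_0/c_\ell$ for $1\le\ell\le r$, and $\pi_{r+1}=c_0/c_r$. This is a probability vector because $c$ is increasing. For every sequence $h$,
\[
c_0\sum_{\ell=0}^r\frac{\Delta h_\ell}{c_\ell}=\sum_{\ell=1}^{r+1}\pi_\ell h_\ell-h_0.
\]
Thus (\ref{eq:lin}) says that $\sum\pi_\ell\Pi_\ell<\Pi_0$. Jensen's inequality gives $\sum\pi_\ell\log\Pi_\ell<\log\Pi_0$, which proves (\ref{eq:quad}).
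\end{proof}

Up to the factor $\alpha/2$, the integrals in (\ref{eq:quad}) are the spherical parts of the positive and negative random duals of \cite{Sto23}, with $2\gamma_{sq}$ equal to $\mu$ and $b$. Stationarity of the negative dual in $p$ and $\gamma_{sq}$ reads $q_\ell=\alpha\int_0^{p_\ell}(b+D_p)^{-2}$. With $\mu=\alpha/b$ this says that $\Pi_\ell=\alpha$ for all $\ell$. So those stationary points are cases of equality in (\ref{eq:quad}), with $\kappa=\tau$.

\subsection{Even potentials}

We use the following case of Ameur's theorem that regular Hilbert couples have the exact relative $K$-property \cite{Ame}. Let $\lambda,\lambda':[0,1)\to(0,\infty)$ be measurable, and suppose that
\begin{equation}\label{eq:K}
\int_0^1\frac{\theta\lambda}{1+\theta\lambda}\,dt\le\int_0^1\frac{\theta\lambda'}{1+\theta\lambda'}\,dt\qquad\mbox{for all }\theta>0.
\end{equation}
These integrals are the quadratic $K$-functionals of the constant function $1$ in the couples $(L^2,L^2(\lambda))$ and $(L^2,L^2(\lambda'))$. Then there is a linear map $T$ on $L^2[0,1]$ such that, for all $h$,
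\begin{equation}\label{eq:T}
T1=1,\qquad\int|Th|^2\le\int|h|^2,\qquad\int\lambda|Th|^2\le\int\lambda'|h|^2.
\end{equation}
Averaging $T$ with its complex conjugate makes it real.

\begin{lemma}\label{lem:coup}
Let $\kappa>\tau$. There are jointly Gaussian standard Brownian motions $B,B'$ in $\mR^d$, with natural filtrations $(\cA_t)$ and $(\cA'_t)$, such that $B_1=B'_1$ and every centered square integrable function $Y$ of $(B,B')$ satisfies
\begin{equation}\label{eq:coup}
\int_0^1c^p(t)\,\mE\big\|\mE[Y|\cA_t]\big\|^2dt+\int_0^1c^q(t)\,\mE\big\|\mE[Y|\cA'_t]\big\|^2dt\le\kappa\,\mE\|Y\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Take $\lambda=D_p/(\kappa-D_p)$ and $\lambda'=(\kappa-D_q)/D_q$. Then (\ref{eq:K}) is equivalent to
\[
\int\frac{D_q}{\theta\kappa-(\theta-1)D_q}\le\int\frac{\kappa-D_p}{\kappa+(\theta-1)D_p}.
\]
For $\theta>1$ put $b=\kappa/(\theta-1)$ and $\mu=b+\kappa$. After multiplication by $\theta-1$ the two sides are $\mu\int(\mu-D_q)^{-1}-1$ and $\mu\int(b+D_p)^{-1}-1$, so Lemma \ref{lem:quad} applies. For $\theta<1$ put $b=\theta\kappa/(1-\theta)$ and $\mu=b+\kappa$. After multiplication by $1-\theta$ the two sides are $1-b\int(b+D_q)^{-1}$ and $1-b\int(\mu-D_p)^{-1}$, so Lemma \ref{lem:quad} applies with $p$ and $q$ exchanged. The case $\theta=1$ follows by continuity. Hence a map $T$ as in (\ref{eq:T}) exists.

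Let $d=1$ first. Since $T$ is a contraction, there are jointly Gaussian Brownian motions whose Wiener integrals $Jf=\int f\,dB$ and $J'h=\int h\,dB'$ satisfy $\mE[Jf\,J'h]=\int f\,Th$. From $T1=1$ we get $\mE B_1B'_1=1$, so $B_1=B'_1$. The last inequality in (\ref{eq:T}) gives
\[
2\int D_p^{1/2}f\;T(D_q^{1/2}h)\le\int(\kappa-D_p)f^2+\int\lambda\,|T(D_q^{1/2}h)|^2\le\int(\kappa-D_p)f^2+\int(\kappa-D_q)h^2.
\]
So the operator $S(f,h)=J(D_p^{1/2}f)+J'(D_q^{1/2}h)$ has $\|S\|^2\le\kappa$. On the Gaussian Hilbert space spanned by $(B,B')$, let $P_t=J{\bf 1}_{[0,t]}J^*$ and $P'_t=J'{\bf 1}_{[0,t]}J'^*$ be the projections onto the two pasts. Then
\begin{equation}\label{eq:first}
\int_0^1\big(c^p(t)P_t+c^q(t)P'_t\big)dt=JD_pJ^*+J'D_qJ'^*=SS^*\le\kappa I.
\end{equation}
For general $d$ use $d$ independent copies, for which (\ref{eq:first}) still holds.

On the $i$-th Wiener chaos, $\mE[\,\cdot\,|\cA_t]$ acts as $P_t^{\otimes i}$. For $i\ge1$ we have $P_t^{\otimes i}\le P_t\otimes I^{\otimes(i-1)}$, and likewise for $P'_t$. Thus (\ref{eq:first}) gives (\ref{eq:coup}) on each chaos of order $i\ge1$. Summing over $i$ and over the coordinates of $Y$ finishes the proof.
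\end{proof}

\begin{theorem}\label{thm:san}
If $\kappa>\tau$, then every $\kappa$-pair $(u,w)$, in any dimension $d$, satisfies
\begin{equation}
\psi(u;q,c)+\psi(-w;p,c)\le0.
\end{equation}
\end{theorem}

\begin{proof}
We use the control representation of nested averages (see \cite{AC}). The Cole--Hopf transform gives a solution of
\[
\partial_t\Phi+\tfrac12\big(\Delta_\xi\Phi+c^p(t)\|\nabla\Phi\|^2\big)=0,\qquad\Phi(1,\cdot)=-w,
\]
with $\Phi(0,0)=\psi(-w;p,c)$. It is even in space, its gradient is bounded, and its Hessian is bounded for $t$ away from $1$. Solve $dX_t=c^p(t)a_t\,dt+dB_t$ with $X_0=0$ and $a_t=\nabla\Phi(t,X_t)$. The process $a$ is bounded and $(\cA_t)$-adapted. By pathwise uniqueness it is an odd function of $B$, so $\mE a_t=0$. It\^o's formula gives
\[
\psi(-w;p,c)=-\mE\,w\Big(B_1+\int c^pa\,dt\Big)-\frac12\,\mE\int c^p\|a\|^2dt.
\]
In the same way there is a bounded, centered, $(\cA'_t)$-adapted $a'$ with
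\[
\psi(u;q,c)=\mE\,u\Big(B'_1+\int c^qa'\,dt\Big)-\frac12\,\mE\int c^q\|a'\|^2dt.
\]
Couple $B$ and $B'$ as in Lemma \ref{lem:coup}. Put $Y=\int(c^qa'-c^pa)\,dt$ and $Q=\mE\int(c^p\|a\|^2+c^q\|a'\|^2)\,dt$. Since $B_1=B'_1$, (\ref{eq:pair}) bounds the sum of the two nested averages by $\mE\|Y\|^2/(2\kappa)-Q/2$. The vector $Y$ is centered, so the Cauchy--Schwarz inequality and (\ref{eq:coup}) give
\[
\mE\|Y\|^2=\mE\int\Big(c^q\,a'_t\cdot\mE[Y|\cA'_t]-c^p\,a_t\cdot\mE[Y|\cA_t]\Big)dt\le\sqrt{Q\,\kappa\,\mE\|Y\|^2}.
\]
Hence $\mE\|Y\|^2\le\kappa Q$.
\end{proof}

For $r=0$ and $c_0=1$ the conclusion is $\mE e^{u(g)}\,\mE e^{-w(g)}\le1$. As $\kappa\downarrow1$ this is Ball's functional Blaschke--Santal\'o inequality in its Gaussian form \cite{Ball,Leh}. In that case $Th(t)=h(1-t)$ satisfies (\ref{eq:T}), and the proof above reduces to that of \cite{CFM}.

\section{From nested averages to arbitrary sets}
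\label{sec:proofs}

We argue along sequences on which a scale $N$ tends to infinity, while $m,n,k,\nu$ may vary with $N$. It suffices to prove each estimate along a subsequence of any given sequence. By weak approximation at fixed $N$, we may assume that $\nu$ has finite support. Constants $C$ do not depend on $N$. Brackets $\av{\cdot}$ denote Gibbs averages over independent replicas $\sigma^l=(x^l,z^l)$, with overlaps $p_{ll'}=x^l\cdot x^{l'}$ and $q_{ll'}=z^l\cdot z^{l'}$. We put
\[
\tau_N=1-\mE\av{p_{12}q_{12}}.
\]

\subsection{Helpful relations}

Call $H$ \emph{regular} if each $H(\sigma)$ is a $C\sqrt N$-Lipschitz function of the underlying standard normals and $\mE H(\sigma)$ does not depend on $\sigma$. Gaussian concentration then gives $\mE|\log\int e^Hd\nu-\cF[H]|\le C\sqrt N$. If $V$ is independent of $H$, and each $V(\sigma)$ is centered and $L$-Lipschitz, then Jensen's inequality gives
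\begin{equation}\label{eq:add}
\cF[H]\le\cF[H+V]\le\cF[H]+L^2/2.
\end{equation}
In particular $0\le\cF[s'\cB]-\cF[s\cB]\le(s'^2-s^2)/2$ for $0\le s\le s'$. If $V$ is moreover a Gaussian field with unit variance and covariance $C_V$, integration by parts gives
\begin{equation}\label{eq:ibp}
\frac d{ds}\cF[H+sV]=s\big(1-\mE\av{C_V(\sigma^1,\sigma^2)}\big).
\end{equation}
For $V=\cB$ this derivative is $s\tau_N$.

\begin{lemma}\label{lem:basic}
Let $H$ be regular, and let $\av{\cdot}$ be its Gibbs average.
\begin{itemize}
\item[(a)] Every random function $V(\sigma^1,\sigma^2)$ satisfies $\mE\av V\le CN+\log\max_{\sigma^1,\sigma^2}\mE e^{V}$.
\item[(b)] Let $t>0$, let $H\pm tV$ be regular, and suppose that $\cF[H\pm tV]-\cF[H]\le\pm vt+A$ for both signs. Then $\mE\av{|V-v|}\le(A+C\sqrt N)/t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that $\mE H=0$. By convexity, the entropy of the Gibbs measure relative to $\nu$ is at most $\log\int e^{2H}d\nu-2\log\int e^Hd\nu$. By (\ref{eq:add}) its mean is at most $CN$. The entropy inequality bounds $\av V$ by twice this entropy plus $\log\int e^Vd\nu^{\otimes2}$, and Jensen's inequality finishes the proof.

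(b) By Jensen's inequality, $t\av{|V-v|}\le\log2+\max_\pm\log\av{e^{\pm t(V-v)}}$. The right side involves three log-partition functions. Replacing each by its mean costs $C\sqrt N$ in expectation.
\end{proof}

Let $(\theta_i,e_i)_{i\ge1}$ enumerate the pairs of a rational number in $[0,1]$ and a positive integer. Let $h_i$ be centered Gaussian fields with covariances $(\theta_ip_{12}+(1-\theta_i)q_{12})^{e_i}$, independent of each other and of everything else. For $y\in[1,3]^{\lfloor N\rfloor}$ set
\begin{equation}
h_y=N^{3/8}\sum_{i\le N}2^{-i}y_ih_i,\qquad\pen(y)=2N^{3/4}\sum_{i\le N}2^{-i}(y_i-2)^2.
\end{equation}
By (\ref{eq:add}), adding $h_y$ increases $\cF$ by an amount between $0$ and $2N^{3/4}$.

\begin{lemma}\label{lem:cav}
Let $H$ be regular and independent of the $h_i$. Suppose that $y$ maximizes $\cF[H+h_y]-\pen(y)$ up to an additive $O(1)$, and let $\av{\cdot}$ be the Gibbs average of $H+h_y$. Then along a subsequence $\tau_N$ converges to some $\tau_\infty$, and the following hold.
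\begin{itemize}
\item[(a)] $\lim\mE\av{q_{12}(1-p_{12})}\ge0$.
\item[(b)] For every bounded $\kappa$-pair with $\kappa>\tau_\infty$, and for fresh matrices $G_0\in\mR^{d\times n}$ and $G'_0\in\mR^{d\times k}$,
\[
\limsup\mE\log\av{\exp\big(u(G'_0z)-w(G_0x)\big)}\le0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$. By (\ref{eq:ibp}), $0\le\partial_{y_i}\cF\le3\cdot2^{-i}N^{3/4}$, while $\partial_{y_i}\pen=4\cdot2^{-i}N^{3/4}(y_i-2)$. Hence $|y_i-2|\le0.9$ for large $N$, and we may move $y_i$ by $\pm t$ with $t=N^{-1/8}$. Near-maximality is then the hypothesis of Lemma \ref{lem:basic}(b) for $V=N^{3/8}2^{-i}h_i$, with $v=\partial_{y_i}\pen$ and $A=N^{3/4}t^2+C$. So $\mE\av{|V-v|}\le CN^{5/8}$.

Let $f$ be a continuous function of the overlaps of $L$ replicas. The last bound gives $\mE\av{fV(\sigma^1)}-\mE\av f\mE\av V=o(N^{3/4})$. Integrating by parts in $h_i$ and dividing by $4^{-i}y_iN^{3/4}$, we obtain
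\begin{equation}\label{eq:GG}
L\,\mE\av{f\phi_{1,L+1}}-\mE\av f\mE\av{\phi_{12}}-\sum_{l=2}^L\mE\av{f\phi_{1l}}\to0,
\end{equation}
where $\phi_{ll'}=\phi(p_{ll'},q_{ll'})$ and $\phi(p,q)=(\theta_ip+(1-\theta_i)q)^{e_i}$. These functions and the constants span all polynomials. Pass to a subsequence along which the two overlap arrays converge jointly in law. The limit satisfies the Ghirlanda--Guerra identities (\ref{eq:GG}) for every continuous $\phi$.

For nonnegative definite, weakly exchangeable arrays satisfying these identities, three facts about the off-diagonal entries are known. Write $\rho=(p+q)/2$.
\begin{itemize}
\item The entries are nonnegative (Talagrand's positivity principle, \cite[Chapter 2]{PanBook}).
\item There are nondecreasing Lipschitz functions with $p_{ll'}=\Lambda(\rho_{ll'})$ and $q_{ll'}=\Lambda'(\rho_{ll'})$ almost surely (synchronization, \cite{PanMS}).
\item If finitely supported laws converge to the law of $\rho_{12}$, then the overlap arrays of the corresponding Ruelle cascades converge in law to $(\rho_{ll'})$ (\cite[Chapter 2]{PanBook}).
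\end{itemize}
The first fact proves (a). It also lets us assume that $0\le\Lambda(\rho),\Lambda'(\rho)\le\min(1,2\rho)$. Choose approximating laws with atoms $0=\rho_0<\dots<\rho_r$ and cumulative masses $0<c_0<\dots<c_r=1$. Put $p_\ell=\Lambda(\rho_\ell)$ and $q_\ell=\Lambda'(\rho_\ell)$. By (\ref{eq:tau}) the corresponding $\tau$ converges to $\tau_\infty$, so eventually $\tau<\kappa$.

The Gibbs average in (b) lies in a fixed compact subset of $(0,\infty)$, on which $\log$ is a uniform limit of polynomials. Each of its moments is the mean of a continuous function of finitely many off-diagonal overlaps. So the expression in (b) is a continuous functional of the law of the overlap arrays. For a cascade, with the diagonal entries set to $1$, the recursive formula for cascade averages \cite[Chapter 2]{PanBook} evaluates this functional. The fields generated by $G_0$ and $G'_0$ are independent, so the recursion splits and gives $\psi(u;q,c)+\psi(-w;p,c)$. This is at most $0$ by Theorem \ref{thm:san}.
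\end{proof}

\subsection{Models with even potentials}

\begin{proof}[Proof of Theorem \ref{thm:even}]
Let $N=m$, $W_j=u(G'_jz)-w(G_jx)$ and $C_0=\|u\|_\infty+\|w\|_\infty$. Let $S$ be the supremum in the theorem. Fix $\delta\in(0,1)$ and $K\ge2$ with $\delta\kappa K^2\ge8C_0$. Let $(j,s,y)$ maximize
\[
\Psi(j,s,y)=\cF\Big[\frac1{1+2\delta}\sum_{i\le j}W_i+s\cB+h_y\Big]-\frac{(1+\delta)\kappa s^2}2-\delta j-\pen(y)
\]
over $0\le j\le m$, $\sqrt{\delta N}\le s\le K\sqrt N$ and $y$. Testing $j=m$, $s=\sqrt{\delta N}$, $y\equiv2$ and using (\ref{eq:add}) gives
\[
\max\Psi\ge\cF\Big[\sum_{i\le m}W_i\Big]-(2C_0+\kappa+1)\delta N.
\]
As $\delta$ is arbitrary, it suffices to show that $\max\Psi\le S+o(N)$. This is clear if $j=0$. It also holds if $s\ge K\sqrt N/2$, since then $\delta\kappa s^2/2\ge C_0N$.

Suppose that $j\ge1$ and $s<K\sqrt N/2$ along a subsequence. Removing $W_j$ changes $\Psi$ by $O(1)$, so $(j-1,s,y)$ maximizes $\Psi$ up to $O(1)$. Lemma \ref{lem:cav} therefore applies to its Gibbs average. Increase $s$ by $t=N^{1/4}$. Convexity in $s$, (\ref{eq:ibp}) and near-maximality give
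\[
ts\tau_N\le(1+\delta)\kappa\,(st+t^2/2)+C.
\]
Hence $\tau_\infty\le(1+\delta)\kappa$. Since $(u,w)/(1+2\delta)$ is a $(1+2\delta)\kappa$-pair, Lemma \ref{lem:cav}(b) gives $\Psi(j,s,y)-\Psi(j-1,s,y)\le-\delta+o(1)$. This contradicts maximality.
\end{proof}

\subsection{Square root Hopfield models}

We now prove Theorem \ref{thm:hop}. Put $N=\beta^2$. By (\ref{eq:add}) the difference of the two free energies is at most $N$, and we must show that it is at most $o(N)$. We may assume either that $m/N\to\infty$, or that $m\le KN$ for a constant $K$.

\subsubsection{Many rows ($m/N\to\infty$)}
\label{sec:many}

For $0\le a\le\sqrt N$ let $\varphi(a)=\cF[a(\|G'z\|-\|Gx\|)+\sqrt{N-a^2}\,\cB]$. By (\ref{eq:ibp}),
\[
\varphi'(a)=\mE\av{\|G'z\|-\|Gx\|}-a\tau_N.
\]
Integration by parts in $G$ gives
\begin{equation}\label{eq:stein}
\mE\av{\|Gx\|^2}=m-a\,\mE\av{\|Gx^1\|-p_{12}\frac{Gx^1\cdot Gx^2}{\|Gx^2\|}}.
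\end{equation}
For $v\in\{x^1,x^2,x^1\pm x^2\}$, apply Lemma \ref{lem:basic}(a) to $(\|Gv\|-\mE\|Gv\|)^2/16$. This gives
\[
\mE\av{(\|Gv\|-\sqrt m\|v\|)^2}\le CN.
\]
By polarization, $Gx^1\cdot Gx^2/\sqrt m=\sqrt m\,p_{12}+O(\sqrt N)$ in $L^1(\mE\av{\cdot})$. Replacing the denominator $\sqrt m$ by $\|Gx^2\|$ costs at most $\|Gx^1\|\,\big|\|Gx^2\|-\sqrt m\big|/\sqrt m$, which is also $O(\sqrt N)$ in $L^1$. So the right side of (\ref{eq:stein}) is $m-a\sqrt m(1-\mE\av{p_{12}^2})+O(N)$. Its left side is $m+2\sqrt m\,\mE\av{\|Gx\|-\sqrt m}+O(N)$. Treating $G'$ in the same way, we find
\[
\mE\av{\|Gx\|}=\sqrt m-\frac a2\big(1-\mE\av{p_{12}^2}\big)+O\Big(\frac N{\sqrt m}\Big),\qquad
\mE\av{\|G'z\|}=\sqrt m+\frac a2\big(1-\mE\av{q_{12}^2}\big)+O\Big(\frac N{\sqrt m}\Big).
\]
Therefore
\begin{equation}\label{eq:many}
\varphi'(a)=-\frac a2\,\mE\av{(p_{12}-q_{12})^2}+O\Big(\frac N{\sqrt m}\Big),
\end{equation}
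and $\varphi(\sqrt N)\le\varphi(0)+CN^{3/2}/\sqrt m=\varphi(0)+o(N)$.

\subsubsection{Linearly many rows ($m\le KN$)}

Fix $\delta\in(0,1)$; constants may now depend on $\delta$ and $K$. For $0\le a\le\sqrt N$ put $s(a)=\sqrt{(1+\delta)N-a^2}$.

\medskip\noindent\underline{1) \textbf{\emph{A linear field.}}} We claim that for a standard normal $g\in\mR^k$, uniformly in $a$,
\begin{equation}\label{eq:field}
\cF[a\,g\cdot z+s(a)\cB]\le\cF[\beta\cB]+2\delta N+o(N).
\end{equation}
Maximize $\cF[a\,g\cdot z+s(a)\cB+h_y]-\delta a^2-\pen(y)$ over $(a,y)$. By (\ref{eq:ibp}), the derivative in $a$ is $-a\big(\mE\av{q_{12}(1-p_{12})}+2\delta\big)$. At a maximizer with $a>0$ this derivative is nonnegative, which Lemma \ref{lem:cav}(a) rules out for large $N$. So the maximum is at $a=0$, and (\ref{eq:field}) follows from (\ref{eq:add}).

\medskip\noindent\underline{2) \textbf{\emph{The maximization.}}} Let $g_i,g'_i$ be the rows of $G,G'$, and let $G_{\le j},G'_{\le j}$ consist of the first $j$ rows. Define
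\[
R_j=\sqrt{\delta^2N+\|G_{\le j}x\|^2},\qquad R'_j=\sqrt{\delta^2N+\|G'_{\le j}z\|^2},\qquad H_{j,a}=a(R'_j-R_j)+s(a)\cB.
\]
Let $(j,a,\eta,y)$ maximize
\[
\Psi=\cF\big[H_{j,a}+\eta_1R_j+\eta_2R'_j+h_y\big]-\delta a^2-\frac{\delta j}K-N^{1/8}\|\eta\|^2-\pen(y)
\]
over $0\le j\le m$, $0\le a\le\sqrt N$, $\eta\in[-\sqrt N,\sqrt N]^2$ and $y$. Testing $j=m$, $a=\beta$, $\eta=0$, $y\equiv2$ gives
\begin{equation}\label{eq:low}
\max\Psi\ge\cF\big[\beta(\|G'z\|-\|Gx\|)\big]-3\delta N.
\end{equation}
All these Hamiltonians are regular, and $R_j,R'_j$ are $1$-Lipschitz. Lemma \ref{lem:basic}(a) thus gives $\mE\av{R_j^2+R_j'^2}\le CN$ for all values of the parameters. So $|\partial_{\eta_i}\cF|\le C\sqrt N$, and the maximizer has $\|\eta\|\le CN^{3/8}$. Consequently
\begin{equation}\label{eq:up}
\max\Psi\le\cF[H_{j,a}]+o(N).
\end{equation}
We will show that the maximizer satisfies
\begin{equation}\label{eq:goal}
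\cF[H_{j,a}]\le\cF[\beta\cB]+3\delta N+o(N).
\end{equation}
Since $\delta$ is arbitrary, (\ref{eq:low})--(\ref{eq:goal}) prove the theorem.

\medskip\noindent\underline{3) \textbf{\emph{Small $a$ or small $j$.}}} The variable $R'_j-R_j$ is centered and $\sqrt2$-Lipschitz. If $a\le\delta\sqrt N$, then (\ref{eq:goal}) follows from (\ref{eq:add}).

Suppose next that $j\le\delta^2N$. We have $R'_j-R_j\le\|G'_{\le j}z\|$. Also $\cF[H]=\mE\max_\sigma(H(\sigma)+\log\nu(\sigma)+\gamma_\sigma)$ for i.i.d.\ centered Gumbel variables $\gamma_\sigma$. For $v\in\mS^j$, the increments of $v^TG'_{\le j}z$ are dominated in $L^2$ by those of $\tilde g\cdot v+g\cdot z$, where $\tilde g\in\mR^j$ is standard normal. Apply the Sudakov--Fernique inequality with equal means \cite{Vit}, conditionally on $\Gamma$ and the $\gamma_\sigma$. It gives
\[
\cF[H_{j,a}]\le a\sqrt j+\cF[a\,g\cdot z+s(a)\cB].
\]
For $j=0$ this is just (\ref{eq:add}). Now (\ref{eq:goal}) follows from (\ref{eq:field}).

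\medskip\noindent\underline{4) \textbf{\emph{The remaining case does not occur.}}} Suppose that $a>\delta\sqrt N$ and $j>\delta^2N$ along a subsequence. Keep $(a,\eta,y)$ fixed. Let $F_j$ and $F_{j-1}$ be the free energies with $j$ and $j-1$ rows, and let $\av{\cdot}_j$ and $\av{\cdot}$ be the respective Gibbs averages. Maximality gives
\begin{equation}\label{eq:inc}
F_j-F_{j-1}\ge\delta/K.
\end{equation}
The $j$-th rows add $Y'-Y$ to the Hamiltonian, where, for large $N$,
\[
Y=(a-\eta_1)(R_j-R_{j-1})\ge0,\qquad 0\le Y'=(a+\eta_2)(R'_j-R'_{j-1})\le\frac{2\sqrt N\,(g'_j\cdot z)^2}{\|G'_{\le j}z\|}.
\]
The Hamiltonian with $j$ rows is invariant under left rotations of $G'_{\le j}$. So under $\mE\av{\cdot}_j$ the direction of $G'_{\le j}z$ is uniform and independent of its norm. Hence
\[
\mE\av{Y'^2}_j\le\frac{12N}{j^2}\,\mE\av{R_j'^2}_j\le C.
\]
Jensen's inequality gives $F_j-F_{j-1}\le\mE\av{Y'}_j\le C$, so $(j-1,a,\eta,y)$ maximizes $\Psi$ up to $O(1)$. It also gives $-\mE\log\av{e^{-(Y'-M)_+}}_j\le C/M$ for every $M>0$. Therefore
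\begin{equation}\label{eq:trunc}
F_j-F_{j-1}\le\mE\log\av{\exp\big(\min(Y',M)-\min(Y,M)\big)}+C/M.
\end{equation}

We use near-maximality at $j-1$ in each of the three variables. In $y$, it lets us apply Lemma \ref{lem:cav} to $\av{\cdot}$.

In $\eta$, it is the hypothesis of Lemma \ref{lem:basic}(b) with $t=N^{1/4}$ and $A=N^{1/8}t^2+C$. So $R_{j-1}$ and $R'_{j-1}$ are within $O(N^{3/8})$ of constants in $L^1(\mE\av{\cdot})$. Along a further subsequence, $R_{j-1}/a\to b$ and $R'_{j-1}/a\to\mu$ in $L^1$, for some $b,\mu\in[\delta,\infty)$.

In $a$, we move to $a-t$ with $t=N^{1/4}$. The free energy is jointly convex in the coefficients of $R'_{j-1}-R_{j-1}$ and $\cB$, so
\[
-t\,\mE\av{R'_{j-1}-R_{j-1}}+\big(s(a-t)-s(a)\big)s(a)\,\tau_N\le-\delta(2at-t^2)+C.
\]
Since $s(a)\ge\sqrt{\delta N}$, we have $(s(a-t)-s(a))s(a)=at(1+o(1))$. Dividing by $at$ gives
\begin{equation}\label{eq:barrier}
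\mu-b\ge\tau_\infty+2\delta.
\end{equation}

Let $u(\xi)=\min(\xi^2/(2\mu),M)$ and $w(\xi)=\min(\xi^2/(2b),M)$. The Cauchy--Schwarz inequality gives $\xi'^2/\mu\le\xi^2/b+(\xi'-\xi)^2/(\mu-b)$, so $(u,w)$ is a bounded $(\mu-b)$-pair. The rows $g_j,g'_j$ are independent of $\av{\cdot}$, and $R_j-R_{j-1}=(g_j\cdot x)^2/(R_j+R_{j-1})$. Hence $\min(Y,M)-w(g_j\cdot x)\to0$ in $L^1(\mE\av{\cdot})$, and likewise $\min(Y',M)-u(g'_j\cdot z)\to0$. By (\ref{eq:barrier}) and Lemma \ref{lem:cav}(b), the right side of (\ref{eq:trunc}) is at most $C/M+o(1)$. For large $M$ this contradicts (\ref{eq:inc}), and Theorem \ref{thm:hop} is proved. \qed

\section{Practical consequences}

\subsection{The hypercube}

Let $P_*\approx0.76317$ be the SK ground state constant. That is, a centered Gaussian field on $\cX=\{\pm n^{-1/2}\}^n$ with covariance $p_{12}^2/2$ has expected maximum $(P_*+o(1))\sqrt n$. By the formula of Chen, Issa and Mourrat \cite{CIM}, the bipartite Ising model with equal layers and no field has the free energy of the SK model. At zero temperature this says that $\cL(\cX,\cX)/\sqrt n\to2P_*$. We use this result only here. With Corollary \ref{cor:gs}(a) it gives the following.

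\begin{corollary}
For the hypercube and every load $\alpha=\lim m/n\in(0,\infty)$,
\begin{equation}
\limsup_{n\to\infty}\frac{M^+_m(\cX)-M^-_m(\cX)}{\sqrt n}\le2P_*\approx1.5263.
\end{equation}
\end{corollary}

The bounds (\ref{eq:CG}) give $2\sqrt{2/\pi}\approx1.5958$ instead. No constant smaller than $2P_*$ works for all $\alpha$. To see this, replace $\cB$ in Section \ref{sec:many} by a field with covariance $(p_{12}^2+q_{12}^2)/2$. The square in (\ref{eq:many}) then disappears. With $\beta=K\sqrt n$, the scaled difference is $2P_*+O(1/K+K^2/\sqrt\alpha)$ for $\alpha\ge K^2$, so it tends to $2P_*$ as $\alpha\to\infty$.

\subsection{Lifted bounds for both models}

Choosing a cascade as the second set gives bounds of every level for both signs. Let $f_\cX(\xi)=\max_{x\in\cX}\xi\cdot x$ on $\mR^n$, and regard $\|\cdot\|$ as a function on $\mR^m$.

\begin{corollary}\label{cor:lift}
Let $\log|\cX|\le N$, and let $q,c$ be as in Section \ref{sec:nested} with $c_r=O(\sqrt N)$. Then, uniformly in $m$, $n$ and $r$,
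\begin{align}
M^+_m(\cX)&\le\psi(f_\cX;q,c)-\psi(-\|\cdot\|;q,c)+o(\sqrt N),\\
M^-_m(\cX)&\ge\psi(\|\cdot\|;q,c)-\psi(f_\cX;q,c)-o(\sqrt N).
\end{align}
\end{corollary}

\begin{proof}
Since $\epsilon$ does not depend on the dimensions, Theorem \ref{thm:hop} extends by monotone convergence to countably supported measures on Hilbert spheres. Let $\beta=K\sqrt N>c_r$. Take a Ruelle cascade of depth $r+1$ with parameters $c_\ell/\beta$. Place its leaves at unit vectors $z$, so that leaves which split at depth $\ell$ have inner product $q_\ell$. Let $\nu$ be the product of the uniform measure on $\cX$ and the cascade weights, and average also over the weights. The recursive formula for cascades gives $\cF[\beta f(G'z)]=\beta\psi(f;q,c)$ for Lipschitz $f$. Since $\cB\le f_\cX(\Gamma z)$, Theorem \ref{thm:hop} yields
\[
\beta\psi(\|\cdot\|;q,c)-\beta M^-_m(\cX)-N\le\beta\psi(f_\cX;q,c)+\epsilon(\beta)\beta^2.
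\]
Divide by $\beta$, and let $N\to\infty$ and then $K\to\infty$. This is the second bound. Exchanging the roles of the two factors gives the first.
\end{proof}

These bounds need neither the sequence $p$ nor any stationarity condition. They do need $c$ to be ordered. The third and fourth level parameters reported in \cite{Sto23} for the negative model at $\alpha=1$ are not ordered in this way, so Corollary \ref{cor:lift} does not certify the value $0.3279$ given there.

\section{Conclusion}

We asked whether the sign symmetry between the two lifted random duals comes from a relation between the positive and negative Hopfield models. The relation is (\ref{eq:main}): the positive model on one set exceeds the negative model on another by at most the bipartite model on the pair. It holds for arbitrary sets and any number of rows. Its source is the Blaschke--Santal\'o inequality of Theorem \ref{thm:san}. The quadratic case of that inequality is Jensen's inequality, and the general case follows from the quadratic one by Hilbert space interpolation.

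Two questions remain open. First, our proof uses compactness and gives no rate for $\epsilon(\beta)$, whereas (\ref{eq:CG}) has no error term. We do not know whether (\ref{eq:main}) holds without one. Second, Theorem \ref{thm:san} applied to $(f,f+\kappa/2)$ gives $\psi(f;q,c)+\psi(-f;p,c)\le\tau/2$ for every even $1$-Lipschitz $f$ in every dimension. This suggests that the Euclidean norm in Theorem \ref{thm:hop} can be replaced by any such function on $\mR^m$, which would sharpen Gordon's form of Dvoretzky's theorem for all norms. Removing rows one at a time does not reach that generality.

\end{document}
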